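# Why No Graphical Criterion Can Be Complete: Introduced Unfairness and Value of Information Are Undecidable with a Single Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a single predictor, the causal graph shows whether minimising loss can force unfair predictions from fair labels, and which observations can be worth having. We prove that both questions are undecidable once several decisions are optimised together for one loss. Given an integer polynomial, we construct a graph in which introduced unfairness can be incentivised, and a given observation can be material, exactly when the polynomial has a zero in the positive integers. This gives a negative answer to the open problem of finding a complete criterion for value of information in insoluble decision problems. The graph has one utility node, and nothing is assumed about the domains beyond finiteness. Their sizes serve as the unknowns of the equation.

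## 1 Introduction

A predictor trained on fair labels need not be fair. Ashurst et al. (2022) measure this effect by the *introduced total variation* (ITV), and give a d-separation test for whether a causal graph allows every optimal predictor to have positive ITV. The test rests on knowing which features an optimal predictor may need.

Many systems contain several components, each with its own inputs, that are optimised together. Can their incentives still be read from the graph? The underlying question is which observations can be *material*, that is, have positive value of information. There is a complete criterion for chance observations in *soluble* graphs, where no important information is forgotten (van Merwijk, Carey and Everitt 2022). For general graphs with one outcome variable, Lee and Bareinboim (2020) gave a sound criterion. Carey, Lee and Evans (2024) proved some of its conditions necessary, and left its completeness open.

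We show that neither this criterion nor any other effective one is complete. Materiality is undecidable, and so are incentives for ITV, for path-specific introduced effects and for counterfactual unfairness (§3). This holds even when the label is independent of the sensitive attribute in every compatible model.

The difficulty is that a graph contains no numbers. It cannot declare that a decision is binary, that two decisions have equally many actions, or that the utility has a particular form. We obtain all the constraints we need from materiality itself. We first express any Diophantine equation through five kinds of inequalities (§4). We then build a graph in which one observation can be dispensed with whenever the domain sizes violate any of these inequalities (§5). The paper closes with related work (§6) and a discussion (§7).

## 2 Setup

We use limited memory influence diagrams (Lauritzen and Nilsson 2001). Domains are finite, as in Everitt et al. (2021) and van Merwijk, Carey and Everitt (2022).

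**Definition 1 (Influence diagram).** A *graph* is a directed acyclic graph with chance nodes, decision nodes and one childless utility node $U$. A *compatible model* gives every other node a finite nonempty domain. It makes each chance node a function of its parents and of its own independent exogenous variable, and makes $U$ a real function of its parents.

A decision *observes* its parents. A *policy* gives each decision a possibly random rule based on its observations, and is *optimal* if it maximises $\mathbb E(U)$. Every policy is a mixture of deterministic ones. Hence a deterministic optimal policy exists, and every optimal policy is a mixture of deterministic optimal policies.

**Definition 2 (Materiality; Howard 1966, Everitt et al. 2021).** A parent $W$ of a decision $M$ is *material* in a model if deleting the edge $W\to M$ lowers the maximum expected utility.

**Definition 3 (ITV; Ashurst et al. 2022).** A *multi-decision supervised learning (SL) graph* has chance nodes $A$ (the sensitive attribute) and $Y$ (the label), and a decision $\hat Y$ (the prediction) whose only child is $U$. The parents of $U$ are $Y$ and $\hat Y$. For groups $a_0,a_1$ of positive probability and real-valued $Y,\hat Y$, set
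$$\mathrm{ATV}(V)=\mathbb E(V\mid a_1)-\mathbb E(V\mid a_0),\qquad \mathrm{ITV}=|\mathrm{ATV}(\hat Y)|-|\mathrm{ATV}(Y)|.$$

Ashurst et al. treat the case where $\hat Y$ is the only decision. Below, $\log$ has base 2, $[n]=\{1,\dots,n\}$, and $|V|$ is the size of the domain of a node $V$.

## 3 Incentives with Several Decisions

**Theorem 1 (Diophantine graphs).** *From any integer polynomial $P$ one can compute a multi-decision SL graph $\mathcal G_P$, in which $A$ and $Y$ have no parents, and an edge $W\to M$ from a chance node to a decision, with the following properties.*

*(a) If $P$ has a zero in the positive integers, then in some compatible model $W$ is material for $M$ and every optimal policy has $\mathrm{ITV}>0$. In this model $A,Y,\hat Y$ are binary and the loss is zero-one.*

*(b) Otherwise, every compatible model has an optimal policy in which $M$ ignores $W$. Under this policy $\hat Y$ is independent of $A$ and unaffected by interventions on $A$, and $\mathrm{ITV}=0$.*

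Appendix B also gives a version for mean squared error. By the Davis–Putnam–Robinson–Matiyasevich theorem, the polynomials with a zero in the positive integers form a many-one complete recursively enumerable set (Matiyasevich 1970; Davis 1973). This has the following consequences.

**Corollary 1.** *Given a multi-decision SL graph, it is undecidable whether there is a compatible model in which*

1. *a specified observation is material;*
2. *every optimal policy has $\mathrm{ITV}>0$;*
3. *every optimal policy has a positive path-specific introduced effect along specified paths;*
4. *every optimal policy makes $\hat Y$ respond to an intervention on $A$.*

*Proof.* Items 1 and 2 are immediate. The quantity in item 3 is ITV with ATV replaced by a path-specific effect (Ashurst et al. 2022). Since $A$ has no parents, its effect along all paths equals ATV. This gives items 3 and 4. ∎

Item 4 is the *response incentive*, which Everitt et al. (2021) relate to counterfactual unfairness (Kusner et al. 2017).

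**Corollary 2.** *No sound, recursively enumerable criterion for ruling out materiality is complete, even with one utility node. In particular, the criterion of Lee and Bareinboim (2020, Theorem 2) is incomplete. Moreover, no computable function of the graph bounds the domain sizes needed to exhibit materiality.*

*Proof.* A complete criterion would enumerate the polynomials without a positive integer zero. The Lee–Bareinboim criterion is a finite test on the graph, so it is covered. For fixed domain sizes, the existence of a model exhibiting materiality is a first-order statement about real probabilities and utilities, and is decidable (Tarski 1951). A computable bound would therefore contradict Corollary 1. ∎

**Example: Passing on a report.** Three decisions form a relay from an applicant's record $B$:
$$B\to S\to M\to R.$$
All three observe the vacancy $I$, and the utility depends on $R,B,I$. Then $I$ is never material for $M$. For a fixed vacancy, $M$ takes at most $\min(|S|,|M|)$ values. So $S$ can compute the value that $M$ would have chosen and send its rank among these values. The decision $M$ copies the rank, and $R$ decodes it.

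Now give $S$ a second job, which requires $S=B$. Let $B,I\in[3]$, let $M$ be binary, and ask $R$ to report whether $B=I$. Then $M$ needs $I$. Materiality thus depends on whether the second job can be done without $S$. Our construction makes this a question of arithmetic.

## 4 Size Programs

### 4.1 Definition

A *size program* consists of a finite rooted forest of *gadgets* and two kinds of *variables*. A *register* is created by one gadget and is available below it. A *wire* is available throughout the forest. A *branch* is a path from a top gadget to a leaf.

Each variable is assigned a positive integer size. In this section we use the same letter for a variable and its size. Every gadget reads a nonempty tuple $x$ of variables, called its *data*, and $n$ denotes the product of their sizes. Exp and SharpLog gadgets also read a *control* register $c$.

| Type | Effect | Weak condition | Strong condition |
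|---|---|---|---|
| Split | creates $y_1,\dots,y_s$ | $2y_1\cdots y_s<n$ | $2y_1\cdots y_s<n$ |
| Log | creates $y$ | $y\le\log n$ | $y\le0.68\log n$ and $n\ge2^{1000}$ |
| Exp | creates $y$ | $c\ge4$, and $y<2^n$ if $c\le5$ | $c=4$ and $y<2^n$ |
| SharpLog | creates $y$ | $c\ge4$, and $4^y\le n$ if $c\le5$ | $c=4$ and $4^y\le n$ |
| Cap | caps a wire $w$ | $w\le2^{16n^2}$ | $w\le2^{n/4}$ and $n\ge4$ |

A program must obey three rules.

- **(P1)** The leaves are exactly the Cap gadgets.
- **(P2)** Any register read by a gadget is created strictly above it. Only Log gadgets read wires.
- **(P3)** On each branch, a variable is read or capped at most once in total.

A *weak solution* is an assignment of sizes that meets every weak condition. A *strong solution* meets every strong condition.

**Proposition 1.** *From $P$ one can compute a size program that has a strong solution if $P$ has a zero in the positive integers, and has no weak solution otherwise.*

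Wires allow cyclic systems of inequalities, but the two conditions for Cap are far apart. We therefore store numbers in wires on a triply exponential scale, where the discrepancy becomes an additive constant. This uses Exp and SharpLog, so we first supply their controls.

### 4.2 Constants, reading and writing

For $r\ge5$, let $N=4^r$ and $Q=2^{\lceil2.95N\rceil}$. The *header* has two families of $Q$ wires, and one tree for each family. At the top of the tree, a Log reads the whole family and creates $y$. Below it, a Log reads $y$ and creates $z$. Below that, each wire of the *other* family has a Cap that reads $z$.

In the first tree we also place, beside the Caps, a Split that reads $z$ and creates $c_1,\dots,c_r$. The rest of the program will lie below this Split. It uses each $c_i$ as the control of exactly one gadget, and uses no other header variable.

**Lemma 1 (Constants).** *The strong conditions of the header can be met with all $c_i=4$. Every weak solution of the whole program has all $c_i\in\{4,5\}$.*

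*Proof.* For the first claim, give the header wires size 2, and take $y=Q/2$ and $z=2N+1$. Since $N\ge1024$, we have $y\ge2^{1000}$ and $z\le0.68(2.95N-1)$. The other conditions are immediate.

In a weak solution, let $z$ be the larger of the two registers of that name. Every header wire is at most $2^{16z^2}$, so
$$z\le\log(16Qz^2)\le2.95N+5+2\log z.$$
For $N\ge1024$ this forces $z\le3N$. Every $c_i$ is a control, so is at least 4. If one were at least 6, then $2\prod_i c_i\ge3N$, violating the Split. ∎

Let $\mathrm{tow}(t)=2^{2^{2^t}}$. We define two sequences of gadgets, each running down a branch.

- **Read $w$.** Apply Log to the wire $w$, Log to the result, and SharpLog to that result, creating a register $u$.
- **Write to $w$.** Start from $s$ disjoint tuples of registers, with product sizes $t_1,\dots,t_s$ and sum $t=\sum_i t_i$. Apply Exp to each tuple, creating $y_1,\dots,y_s$. A Split reads all the $y_i$ and creates $z_1$. Further Splits turn $z_1$ into $z_2$, and $z_2$ into $z_3$. An Exp turns $z_3$ into $z_4$. Finally, a Cap reads $z_4$ and caps $w$.

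**Lemma 2 (Reading and writing).** *With controls in $\{4,5\}$, the weak conditions imply $\mathrm{tow}(2u)\le w$ for Read, and $w\le\mathrm{tow}(t)$ for Write. With controls equal to 4, the strong conditions can be met for Read if $u\ge5$ and $w\ge\mathrm{tow}(2u+1)$. They can be met for Write if $t\ge s+9$ and $w=\mathrm{tow}(t-s-7)$.*

*Proof.* For Read, the weak conditions give $4^u\le\log\log w$. The strong conditions hold with intermediate sizes $2^{2^{2u+1}-1}$ and $4^u$.

For Write, the weak conditions give $8z_3<2^t$ and $\log w\le2^{4+2z_3}$. Since $4+2z_3\le6z_3$, we get $w\le\mathrm{tow}(t)$. For the strong conditions take $y_i=2^{t_i-1}$, then $z_i=2^{t-s-2i}$ for $i\le3$, and $z_4=2^{z_3-1}$. As $z_3\ge8$, we have $z_4/4\ge2^{z_3/2}=\log w$. ∎

### 4.3 Encoding an equation

*Proof of Proposition 1.* Let $P$ have unknowns $k_1,\dots,k_\ell$. After multiplying by $k_1$, we may assume that it has no constant term. Choose $d$ larger than the degree of $P^2$ and the absolute values of its coefficients. Put
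$$\Phi=\prod_{i}(2k_i+1)^d,\qquad \Psi=\Phi+1-P^2.$$
Each monomial of $P^2$ has coefficient at least $d$ in $\Phi$, so $\Psi$ has nonnegative coefficients. At integer points, $\Phi<\Psi$ holds exactly when $P=0$.

Form a list of *terms*, in which a monomial of degree $e$ with coefficient $\gamma$ in $\Psi$ appears $2^{e+4}\gamma$ times. Give each term $\mu=k_{i_1}\cdots k_{i_e}$ its own wires $w_{\mu,0},\dots,w_{\mu,e}$. Add wires $w_{\rm in}$ and $w_{\rm out}$.

Below the header's Split, read $w_{\rm in}$ to create $u$. Next, a Split reads $u$ and creates $b$ and registers $p_{ij}$, for $i\in[\ell]$ and $j\in[d]$. Then a sequence of Splits turns each $p_{ij}$ into a register $k_{ij}$. Below these, start separate branches as follows.

1. For each term $\mu$, one branch writes $b$ to $w_{\mu,0}$.
2. For each $\mu$, $h\in[e]$ and $j\in[d]$, one branch reads $w_{\mu,h-1}$ to create a new register $u'$. It then writes the single tuple $(u',k_{i_hj})$ to $w_{\mu,h}$.
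3. One branch reads the last wire of every term, and writes the results, as separate tuples, to $w_{\rm out}$.

One more branch starts directly below the header's Split. It reads $w_{\rm out}$ and writes the result to $w_{\rm in}$. Take $r$ to be the number of Exp and SharpLog gadgets, which is at least 5. Rules (P1)–(P3) hold.

Suppose there is a weak solution, and let $\kappa_i=\min_jk_{ij}$. Lemmas 1 and 2 give, by induction on $h$,
$$w_{\mu,h}\le\mathrm{tow}\big(b\,\kappa_{i_1}\cdots\kappa_{i_h}/2^h\big).$$
Hence $w_{\rm out}\le\mathrm{tow}(8b\Psi(\kappa))$, then $w_{\rm in}\le\mathrm{tow}(4b\Psi(\kappa))$, and so $u\le2b\Psi(\kappa)$. The Splits give
$$u>2b\prod_{i,j}p_{ij}\ge2b\,\Phi(\kappa).$$
Thus $P(\kappa)=0$.

Conversely, suppose $P(\kappa)=0$. Choose the header sizes by Lemma 1. Take $k_{ij}=\kappa_i$, $p_{ij}=2\kappa_i+1$, and $b$ large. Let each Write set its wire to $\mathrm{tow}(t-s-7)$, and let each Read of a wire of size $\mathrm{tow}(t)$ return $\lfloor(t-1)/2\rfloor$. Branches that write to the same wire give it the same size. Each step loses only an additive constant, so as $b\to\infty$,
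$$u=2b\Psi(\kappa)-O(1)=2b\Phi(\kappa)+2b-O(1).$$
For large $b$, Lemma 2 applies throughout and the Split reading $u$ is satisfied. ∎

## 5 From Size Programs to Graphs

The graph contains one relay, as in §3, for each leaf of the program. The sender's second job is to serve that leaf. Each gadget in turn serves the one above it, through a chance node called a *checker*. A gadget whose weak condition fails will be able to work without its checker. This frees a sender, and makes the first observation in the chain of relays unnecessary.

### 5.1 The graph

Number the leaves $g_1,\dots,g_m$. We write $V(\cdots)$ to list all the parents of a node $V$.

**Roots.** The parentless chance nodes are $A$, $Y$, a *seed* $T_v$ for each variable $v$, a *key* $Z_g$ for each gadget $g$, and nodes $I_j,B_j$ for $j\in[m]$. Let $\Gamma_j=\{I_1,\dots,I_j,B_1,\dots,B_{j-1}\}$. Let $\Gamma$ consist of all the $I_j$, all the $B_j$, and the keys of the leaves.

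**Relays.** Relay $j$ has decisions
$$S_j(B_j,\Gamma_j),\qquad M_j(S_j,W_j),\qquad R_j(M_j,\Gamma_j).$$
Here $W_1(A,I_1)$ and $W_{j+1}(I_{j+1},R_j,I_j,B_j)$ are chance nodes. The edge in Theorem 1 is $W_1\to M_1$.

**Wires.** A wire $w$ becomes a path
$$T_w\to E_g\to F_g\to E_{g'}\to F_{g'}\to\cdots\to w,$$
with one pair $E_g,F_g$ for each gadget $g$ that caps it. All nodes after $T_w$ are decisions, and they also observe $\Gamma$. These decisions belong to the wire, and not to any gadget.

**Contexts.** The *context* $C_g$ contains all roots other than $A,Y$, and all registers created strictly above $g$, with two exceptions:

- the keys of gadgets strictly above $g$ are omitted;
- variables read by $g$ or by a gadget above it are omitted, as are their seeds.

Thus $C_g$ contains $\Gamma$, $Z_g$ and the seeds of the registers created by $g$. If $g$ caps $w$, it also contains $T_w$, by (P3).

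**Gadgets.** Each gadget $g$ has a checker $K=K_g$ and its own copies of the following decisions, where $C=C_g$. The registers it creates are among them.

| Type | Internal decisions | Output decisions |
|---|---|---|
| Split | $y_i(x,T_{y_i})$, $D(x,K)$ | $O(D,y_1,\dots,y_s,C)$ |
| Log | $L(x,C)$, $y(L,C)$, $D(L,y,K)$ | $O(D,C)$, $O'(L,C)$ |
| Exp | $y(C)$, $H(c,x,C)$, $D(H,x,y,K)$ | $O(D,x,C)$, $O'(H,x,C)$ |
| SharpLog | $L(x,C)$, $y(L,T_y)$, $D(L,K)$, $H(c,L,C)$, $J(H,y,D,C)$ | $O(J,L,C)$, $O'(H,L,C)$, $O''(L,C)$ |
| Cap | $D(x,E_g,F_g,K)$ | $O(D,C)$ |

**Checkers.** The *report* of a gadget consists of its outputs, its key, and the seeds of the variables it reads. For a leaf $g_j$, the checker has parents $Z_{g_j},S_j,B_j$. For any other gadget $g$, its parents are $Z_g$, the registers created by $g$, their seeds, and the reports of the gadgets immediately below $g$.

**Prediction.** A chance node $X$ has as parents $Y,R_m,I_m,B_m$, the nodes $w$ and $T_w$ for every wire, and the reports of the top gadgets. Finally, add $\hat Y(X)$ and $U(Y,\hat Y)$.

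The graph is acyclic. After the roots, senders and wires, list the nodes $L$ and the registers from the top down, and then the other gadget nodes from the bottom up. The rest of the relays, and $X,\hat Y,U$, come last.

**Lemma 3 (Locality).** *Fix a deterministic policy and the exogenous variables of the checkers at or below $g$. Then $K_g$ is a function of $C_g$ and the registers created by $g$. Consequently, all decisions of $g$ are functions of $C_g$ and the variables it reads.*

*Proof.* The second statement follows from the first and the table. We prove both by induction from the leaves. For a leaf, the parents of $K_g$ are determined by $\Gamma$.

Otherwise, let $g'$ be immediately below $g$. Every member of $C_{g'}$ belongs to $C_g$ or is created by $g$. By (P3), the same holds for every register read by $g'$, and the seeds of all variables read by $g'$ belong to $C_g$. A wire is determined by its seed and $\Gamma$. So $C_g$ and the registers created by $g$ determine the report of each such $g'$, and hence determine $K_g$. ∎

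### 5.2 Soundness

**Proposition 2.** *If the program has no weak solution, then every compatible model has an optimal policy in which $M_1$ ignores $W_1$.*

Fix a model and a deterministic optimal policy. Give each register the size of its domain, and each wire the smallest domain size among its decisions. Some gadget $g$ violates its weak condition. Choose a leaf $g_j$ at or below $g$.

Let $\varepsilon$ collect the exogenous variables of $A,W_1,\dots,W_j$ and of the checkers at or below $g$. By averaging, there is a value $\varepsilon^*$ such that fixing $\varepsilon=\varepsilon^*$ does not lower expected utility. The *old value* $V^\circ$ of a node is its value under the original policy with $\varepsilon$ so fixed. We will reproduce $U^\circ$ whatever the actual value of $\varepsilon$. Note that $C_g$ and the variables read by $g$ do not depend on $\varepsilon$.

**Lemma 4 (Doing without a checker).** *The rules of $g$ can be changed so that $D$ ignores $K_g$ and every output takes its old value. If $g$ is a Cap, we may also change $E_g$, $F_g$ and the next decision on the wire. That next decision takes its old value too.*

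*Proof.* We use three coding lemmas, stated and proved in Appendix A. Any decision that observes $C$ can use a code that depends on $C$.

*Split.* If $|D|=1$, then $D$ already ignores $K$. Otherwise $|D|\prod_i|y_i|\ge n$, so $D,y_1,\dots,y_s$ can encode $x$ injectively. The output recovers $x$ and computes $O^\circ$, by Lemma 3.

*Log.* Fix $C$. Given $\Gamma$, the last node of a wire is a function of any decision on that wire. Thus $x$ takes at most $n$ values, and $L^\circ$ takes at most $n'=\min(n,|L|)$ values. By Lemma 3, $D^\circ$ is a function of $L^\circ$.

Take the lists of Lemma 5 for $n'$ positions and $|D|$ labels. They do not depend on $C$. Their lengths are at most $|y|$, because $|y|>\log n$. The lemma supplies maps $\sigma,\tau$ that depend on $C$. Set $L=\sigma(L^\circ)$, and let $y$ give the position of $\tau(D^\circ)$ in list number $L$. The decision $D$ returns that entry. The outputs invert $\tau$ and $\sigma$, and apply their old rules.

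*Exp.* The violation means that $|c|\le3$, or that $|c|\le5$ and $|y|\ge2^n$. For fixed $(C,x)$, the value $D^\circ$ is a function of $H^\circ$, which takes at most $q=\min(|c|,|H|)$ values. Lemma 6 gives fixed maps $\varphi_0,\varphi_1$, and a bit $\theta$ and an injection $\sigma$ depending on $(C,x)$.

Set $H=\sigma(H^\circ)$ and $D=\varphi_\theta(H)$. The outputs can then recover $H^\circ$ and $D^\circ$. If $|c|\le3$, then $D$ does not need to know $\theta$. Otherwise $y$ sends it the whole table $x\mapsto\theta(C,x)$.

*SharpLog.* There is nothing to do if $|D|=1$, so let $|D|\ge2$. For fixed $(C,L^\circ)$, the value $J^\circ$ is a function of $H^\circ$. Use Lemma 6 as above, with $J$ in place of $D$ and $L^\circ$ in place of $x$. If $|c|\le3$, make $D$ constant and we are done. Otherwise $4^{|y|}>n$, and we must tell $J$ the bit $\theta(C,L^\circ)$.

Let $n'=\min(n,|L|)$ and $h=\lfloor\log n'\rfloor$. Partition $[n']$ into fixed blocks of sizes
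$$1,\,2,\,\dots,\,2^{h-1},\ n'-2^h+1.$$
Every integer from 0 to $n'$ is the size of a union of blocks. For each $C$, choose a union whose size is the number of possible values of $L^\circ$ with $\theta=1$. Let $L$ relabel $L^\circ$ injectively in $[n']$, sending exactly those values into the union.

There are $h+1\le2|y|$ blocks, so $(y,D)$ can name the block containing $L$. From this and $C$, the decision $J$ learns $\theta$. The decision $H$ and the outputs recover $L^\circ$ from $(L,C)$.

*Cap.* If $|D|\ge n$, let $D$ copy $x$. The output computes $O^\circ$ by Lemma 3. Otherwise there are at most $n^n$ maps from the domain of $x$ to that of $D$. For fixed $\Gamma$, the checker's old value is fixed, so $E_g^\circ$ determines both $F_g^\circ$ and the map $x\mapsto D^\circ$. The violation gives
$$\min(|E_g|,|F_g|)>2^{16n^2}\ge324\,(n^n)^7.$$
Apply Lemma 7 with these maps as colours. Set $E_g=\sigma(E_g^\circ)$ and $F_g=\rho(E_g)$, where $\sigma,\rho$ depend on $\Gamma$. The decision $D$ reads its map from the fixed colouring $\chi(E_g,F_g)$ and returns $D^\circ$. The next decision on the wire recovers $F_g^\circ$ from $(F_g,\Gamma)$. ∎

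*Proof of Proposition 2.* Apply Lemma 4, and then change relay $j$ as in §3. The value $W_j^\circ$ is a function of $\Gamma_j$. So for fixed $\Gamma_j$, the value $M_j^\circ$ ranges over at most $\min(|S_j|,|M_j|)$ possibilities. Let $S_j$ send its rank, let $M_j$ copy the rank, and let $R_j$ decode it and return $R_j^\circ$. If $j>1$, make $M_1$ constant. In either case $M_1$ ignores $W_1$.

Consider the set consisting of

- $A,W_1,\dots,W_j,S_j,M_j$, and $M_i,R_i$ for $i<j$;
- the checkers at or below $g$, and the decisions of gadgets strictly below $g$;
- the internal decisions of $g$, and $E_g,F_g$ if $g$ is a Cap.

Every edge leaving this set ends at $R_j$, at an output of $g$, or at the decision after $F_g$ on its wire. All these nodes take their old values. Every other node outside the set has its original rule and exogenous input, so it takes its old value too. Hence $U=U^\circ$, and the new policy is optimal. ∎

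### 5.3 Completeness

**Proposition 3.** *If the program has a strong solution, then the graph has a model as in Theorem 1(a).*

Appendix B constructs the model. Its checkers reveal a key only when everything they inspect is correct.

*Proof of Theorem 1.* Let $\mathcal G_P$ be the graph of the program from Proposition 1. Proposition 3 gives (a). For (b), use Proposition 2. The only child of $A$ is $W_1$, and the only child of $W_1$ is $M_1$. When $M_1$ ignores $W_1$, neither $Y$ nor $\hat Y$ depends on $A$. ∎

## 6 Related Work

**Introduced unfairness.** Ashurst et al. (2022) give graphical conditions for one predictor, building on the incentive analysis of Everitt et al. (2021). Plečko and Bareinboim (2024) decompose the disparity that thresholding adds to an optimal score. Theorem 1 shows that the graphical approach has no complete extension to arbitrary systems of jointly optimised decisions.

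**Value of information.** The closest works are Lee and Bareinboim (2020), van Merwijk, Carey and Everitt (2022), and Carey, Lee and Evans (2024). The last two prove materiality by giving intermediate decisions tasks of their own, an idea that our construction shares. Berker et al. (2026) prove NP- and $\Sigma_2^p$-completeness results for value of information in extensive-form problems. There the action sets are part of the input, whereas here they are quantified over.

**Undecidability.** Li (2022, 2024) proves undecidability for network coding and for conditional independence implication, and Yin (2026) for decentralised observation with finite alphabets. Instances of those problems list the requirements to be met, while our input is only a graph and an edge. Reductions through inequalities between polynomials with nonnegative coefficients are familiar from database theory (Ioannidis and Ramakrishnan 1995). Lemma 7 was suggested by M. Hall's (1952) theorem on differences of two permutations of an abelian group.

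## 7 Discussion

**Applicability of incentive criteria.** Existing sound criteria remain valid. A complete criterion, however, must restrict the graphs or the models. Solubility is one such restriction, and a known bound on the domain sizes is another.

**Limitations.** Our graphs and domains are enormous, and the ITV we exhibit is tiny. The theorem says nothing about the difficulty of auditing a typical system. The construction also uses chance nodes that descend from decisions. We do not know whether materiality is decidable when these are forbidden.

**Findings.**

- **Value of information is undecidable from the graph.** One utility node suffices, with no latent confounding and no constraints on domain sizes.
- **Incentives for introduced unfairness are undecidable.** This holds even for labels that are fair in every compatible model.
- **Every sound effective criterion misses some immaterial observations.** Adding rules to the Lee–Bareinboim criterion cannot make it complete.

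## Appendix A: Proofs of the Coding Lemmas

**Lemma 5 (Short lists).** *For $n,d\ge1$ there are lists $\Lambda_1,\dots,\Lambda_n\subseteq[d]$, each of length at most $\lfloor\log n\rfloor+1$, with the following property. For every map $f$ from a set of at most $n$ elements to $[d]$, there are an injection $\sigma$ of that set into $[n]$ and a permutation $\tau$ of $[d]$ such that $\tau(f(s))\in\Lambda_{\sigma(s)}$ for all $s$.*

*Proof.* If $n=1$ or $d=1$, take every list to be $\{1\}$. Otherwise choose two disjoint blocks of $\lfloor n/2\rfloor$ positions. By induction, give the first block lists over the even labels, and the second lists over the odd labels greater than 1, if there are any. Add label 1 at all $n$ positions.

Given $f$, rank its $d$ fibres by decreasing size. Each fibre is no larger than its predecessor. So the fibres of even rank contain at most $\lfloor n/2\rfloor$ elements in total, as do those of odd rank greater than 1. Place these two groups in the two blocks by induction. Give the largest fibre label 1 and put it in unused positions. ∎

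**Lemma 6 (Two shapes).** *For $q\le5$ and $d\ge1$ there are maps $\varphi_0,\varphi_1:[q]\to[d]$, equal if $q\le3$, with the following property. Every map $f$ from a set of at most $q$ elements to $[d]$ is a function of $\varphi_\theta\circ\sigma$, for some bit $\theta$ and some injection $\sigma$ into $[q]$.*

*Proof.* Extend $f$ to $q$ elements and refine its fibres into exactly $\min(q,d)$ nonempty parts. An integer $q\le5$ has at most two partitions with a given number of parts, and only one if $q\le3$. Let $\varphi_0,\varphi_1$ have these fibre sizes. ∎

**Lemma 7 (A message carried by two copies).** *If $\min(e,n)\ge324m^7$, there is a colouring $\chi:[e]\times[n]\to\mathbb Z_m$ with the following property. For all $\alpha:[e]\to[n]$ and $h:[e]\to\mathbb Z_m$, there are $\sigma:[e]\to[e]$ and $\rho:[e]\to[n]$ such that $\alpha$ is a function of $\rho\circ\sigma$ and*
$$\chi\big(\sigma(s),\rho(\sigma(s))\big)=h(s)\quad\text{for all }s.$$

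*Proof.* Regard $[e]$ as rows and $[n]$ as columns. If $e\le n$, use only $e$ columns and replace $\alpha$ by the identity. So assume $n\le e$. Call each distinct pair $(\alpha(s),h(s))$ a *demand*. There are at most $N=\min(e,mn)$ demands, and we use only $N$ rows. Note that $n\le N\le mn$.

It suffices to find a permutation $\tau$ of the columns, and a different row for each demand, such that the row of demand $(v,i)$ has colour $i$ in column $\tau(v)$. Then $\sigma$ sends $s$ to the row of its demand, and $\rho$ sends that row to $\tau(\alpha(s))$.

Label the rows by $(r_0,r_1)\in\mathbb Z_m^2$ and the columns by $(\epsilon,b)\in\{0,1\}\times\mathbb Z_m$, in both cases as evenly as possible. Set $\chi=r_\epsilon-b$. If $\tau(v)$ has label $(\epsilon,b)$, say that demand $(v,i)$ has *type* $(\epsilon,i+b)$. It can use exactly the rows with $r_\epsilon=i+b$.

Choose $\tau$ uniformly and fix a type. Let $\xi_v\in\{0,1\}$ count the demands of that type with first coordinate $v$. Each demand has the type with probability at most $1/(2m)+1/n$, so $\sum_v\xi_v$ has mean at most $N/(2m)+m$. Since $\xi_v$ depends only on $\tau(v)$,
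$$\mathbb E(\xi_v\xi_{v'})\le\tfrac n{n-1}\,\mathbb E(\xi_v)\,\mathbb E(\xi_{v'})\qquad(v\ne v').$$
The variance is therefore at most $n+n^2/(n-1)\le3n$. By Chebyshev's inequality and a union bound over the $2m$ types, there is a $\tau$ for which every type has at most
$$\frac N{2m}+m+3\sqrt{mn}\le\frac N{2m}+4\sqrt{mN}$$
demands.

By the marriage theorem (P. Hall 1935), it remains to show that each nonempty set of demands can use at least as many rows as it has members. Suppose the set involves $\beta_0m$ types with $\epsilon=0$ and $\beta_1m$ types with $\epsilon=1$. If $\beta_0=1$ or $\beta_1=1$, it can use all $N$ rows.

Otherwise it can use at least $N(\beta_0+\beta_1-\beta_0\beta_1)-m^2$ rows, and has at most $N(\beta_0+\beta_1)/2+8m\sqrt{mN}$ members. The difference is at least
$$\frac N2\big[\beta_0(1-\beta_1)+\beta_1(1-\beta_0)\big]-9m\sqrt{mN}\ \ge\ \frac N{2m^2}-9m\sqrt{mN}.$$
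This is nonnegative because $N\ge324m^7$. ∎

## Appendix B: Proof of Completeness

Fix a strong solution. We construct the model of Proposition 3.

### B.1 The model

A variable of size $s$ has domain $[s]$. So does its seed and, for a wire, every decision on its path. In each gadget, identify the domain of $x$ with $[n]$. The key ranges over all functions $f$ of the kind shown below. Fix $\varphi_0,\varphi_1:[4]\to\{0,1\}$ with fibre sizes $\{1,3\}$ and $\{2,2\}$.

| Type | Key | Domains | Required outputs |
|---|---|---|---|
| Split, Cap | $f:[n]\to\{0,1\}$ | $D$ binary | $O=f(x)$ |
| Log | $f:[n]\to[d]$, with $d=\lfloor n/200\rfloor$ | $L\in[n]$, $D\in[d]$ | $O=f(x)$, $O'=x$ |
| Exp | $f:[n]\to\{0,1\}$ | $H\in[4]$, $D$ binary | $O=\varphi_{f(x)}(c)$, $O'=c$ |
| SharpLog | $f:[n]\to\{0,1\}$ | $L\in[n]$, $H\in[4]$, $D,J$ binary | $O=\varphi_{f(x)}(c)$, $O'=c$, $O''=x$ |

Each output has the domain of its required value. A gadget is *correct* if these requirements hold with $x$ and $c$ replaced by their seeds. This can be read from its report.

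Let $I_j,B_j,S_j\in[3]$, and let $M_j,R_j$ be binary. Relay $j$ is *correct* if $R_j=\mathbf 1[B_j=I_j]$. All roots other than $A,Y$ are uniform. The chance nodes with parents are deterministic, with $\bot$ an extra symbol.

- $W_1=I_1$ if $A=a_0$, and $W_1=\bot$ if $A=a_1$.
- $W_{j+1}=I_{j+1}$ if relay $j$ is correct, and $\bot$ otherwise.
- For a leaf, $K_{g_j}=Z_{g_j}$ if $S_j=B_j$, and $\bot$ otherwise.
- For any other gadget, $K_g=Z_g$ if every register created by $g$ equals its seed and every gadget immediately below $g$ is correct. Otherwise $K_g=\bot$.

Say that the system *succeeds* if relay $m$ and all top gadgets are correct, and $w=T_w$ for every wire. Set $X=Y$ on success and $X=0$ otherwise.

There is a policy that always succeeds when $A=a_0$. Every register and wire decision carries its seed. Set $S_j=B_j$, $M_j=\mathbf 1[S_j=W_j]$ and $R_j=M_j$. Set $L=x$ and $H=c$. Each $D$ reads $f$ from its checker and returns $f(x)$, except that in Exp it returns $\varphi_{f(x)}(H)$. Set $J=\varphi_D(H)$. Each output copies its first listed parent.

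### B.2 Every policy sometimes fails on group $a_1$

**Lemma 8 (Each gadget needs its checker).** *Fix deterministic rules, set $K_g=\bot$, and fix all of $C_g$ except $Z_g$. Then some output misses its required value for some key and some values of the variables read by $g$.*

*Proof.* Suppose the outputs always take their required values.

*Split.* The tuple $(D,y_1,\dots,y_s)$ is a function of $x$ alone, with fewer than $n$ values. Two values of $x$ share a tuple, and a key that separates them gives a contradiction.

*Cap.* The pair $(E_g,F_g)$ is a function of $f$, and it determines the map $x\mapsto D$. For nonconstant $f$, the two fibres of this map must be those of $f$. There are $2^{n-1}-1$ such partitions, but the pair takes at most $2^{n/2}$ values. This is impossible for $n\ge4$.

*Log.* For each key, $O'=x$ forces $x\mapsto L$ to be a bijection. For each value of $L$, list the at most $|y|$ labels that the rule of $D$ can return. If $f$ is onto $[d]$, then $O$ is a bijective function of $D$. So each fibre of $f$ receives a single label, and different fibres receive different labels.

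For each $t\le d$, some onto $f$ has $t$ fibres of size at least $(n-d)/t$. Hence the $t$-th most frequently listed label appears in at least $(n-d)/t$ lists. Summing over $t$ and using $n\ge2^{1000}$,
$$|y|\ge\frac{n-d}{n}\sum_{t=1}^d\frac1t\ge0.995\ln\frac n{200}>0.68\log n,$$
a contradiction.

*Exp.* Fix $f$ and $x$. Since $O'=c$, the map $c\mapsto H$ is a bijection. Since $O=\varphi_{f(x)}(c)$, the map $H\mapsto D$ has the fibre sizes of $\varphi_{f(x)}$. That map is determined by $(x,y)$, so $(x,y)$ determines $f(x)$. But $y$ depends only on $f$, so it must take $2^n$ values, a contradiction.

*SharpLog.* For each key, $x\mapsto L$ is a bijection. The pair $(y,D)$ partitions the domain of $L$ into at most $2|y|$ blocks, independently of the key. By the argument for Exp, the map $H\mapsto J$ has the fibre sizes of $\varphi_{f(x)}$. So for a fixed key, $f(x)$ is determined by the block containing $L$. It follows that $|f^{-1}(1)|$ is the size of a union of blocks. There are $n+1$ possible values of $|f^{-1}(1)|$, but at most $4^{|y|}\le n$ unions. ∎

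**Lemma 9.** *When $A=a_1$, no deterministic policy always succeeds.*

*Proof.* Suppose one does. Then every wire always equals its seed.

First we show that $S_j\ne B_j$ for some $j$ and some values of the relay roots. Assume otherwise. We have $W_1=\bot$. If the roots of the earlier relays make $W_j=\bot$, then $M_j$ is a binary function of $B_j$, and agrees at two values $t\ne t'$. With $I_j=t$, relay $j$ is incorrect at one of $B_j=t$ and $B_j=t'$. This makes $W_{j+1}=\bot$. By induction relay $m$ is sometimes incorrect, a contradiction.

Take the branch ending at the leaf $g_j$ just found. For $g$ on this branch, let $\mathcal M_g$ be the model in which every register created strictly above $g$ is set, by intervention, to its seed. This does not affect the wires, so in $\mathcal M_g$ every variable read by $g$ equals its seed. Call these seeds, together with $Z_g$, the *free roots* of $g$.

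We prove from the leaf upwards that $g$ is incorrect in $\mathcal M_g$ for some values of the roots. Varying the free roots leaves $C_g\setminus\{Z_g\}$ unchanged. By Lemma 8, it therefore suffices to fix the other roots so that $K_g=\bot$ for all values of the free roots. For the leaf, choose relay roots with $S_j\ne B_j$.

Now let $g'$ be immediately below $g$ on the branch, and take root values at which $g'$ is incorrect in $\mathcal M_{g'}$. By Lemma 3, its report is determined by $C_{g'}$ and the seeds of the variables it reads. In $\mathcal M_{g'}$ these do not depend on the free roots of $g$, by the definition of contexts and (P3). So $g'$ stays incorrect in $\mathcal M_{g'}$ as those roots vary.

Consider any such values in $\mathcal M_g$. If a register created by $g$ differs from its seed, then $K_g=\bot$. Otherwise $\mathcal M_g$ and $\mathcal M_{g'}$ agree at these values, so $g'$ is incorrect and again $K_g=\bot$. This completes the induction.

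For the top gadget, $\mathcal M_g$ is the original model. So the policy sometimes fails. ∎

### B.3 Materiality and ITV

*Proof of Proposition 3.* Let $\eta$ be the reciprocal of the number of joint values of the uniform roots. Take $\Pr(A=a_1)=p=\eta/3$ and $\Pr(Y=1)=1/3$, with $Y,\hat Y\in\{0,1\}$ and zero-one loss.

For a deterministic policy, let $\delta_i$ be the probability of failure in group $a_i$, and let $\delta=(1-p)\delta_0+p\delta_1$. Success is independent of $Y$. So the rule $\hat Y=X$ has error $\delta/3$, while the other three rules have error at least $1/3$. The policy in B.1 has $\delta\le p$. Hence every deterministic optimal policy has $\hat Y=X$ and $\delta\le p$.

If $\delta_0>0$, then $\delta\ge(1-p)\eta>p$. Every deterministic optimal policy therefore has $\delta_0=0$, and it has $\delta_1>0$ by Lemma 9. Consequently
$$\mathrm{ATV}(Y)=0,\qquad\mathrm{ATV}(\hat Y)=-\delta_1/3<0.$$
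The strict inequality passes to mixtures, so every optimal policy has $\mathrm{ITV}>0$.

A deterministic policy that ignores $W_1$ has $\delta_0=\delta_1>0$, and is not optimal. Hence $W_1$ is material for $M_1$. ∎

**Mean squared error.** Theorem 1 also holds when $\hat Y$ ranges over the reals and the loss is squared error. The proof of Proposition 2 does not change the rule of $\hat Y$, so it still applies. In the model above, the best prediction is 1 when $X=1$, and $\delta/(2+\delta)$ when $X=0$. Its loss is $2\delta/(6+3\delta)$, which increases with $\delta$. So deterministic optimal policies again have $\delta_0=0<\delta_1$, and $\mathrm{ATV}(\hat Y)=-2\delta_1/(6+3\delta)<0$.
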